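# Inference in the Shape-Invariant Hazard Regression Model with a Nonsmooth Baseline and a Time-Varying Time Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shape-invariant hazard model allows covariates to rescale time, to multiply the hazard and to add to it. Zheng and Chen (2016) established asymptotic normality of a moment estimator for a smooth baseline hazard, distinct covariates in the three parts and a time-independent time-scale covariate. We construct an estimator that needs none of these restrictions. It is root-$n$ consistent without a starting value, and its studentized law is asymptotically standard normal. The baseline may be discontinuous, and the rescaled time need not be monotone. For a smooth baseline, the estimator attains the semiparametric information bound. For a rough baseline, it estimates the time-scale coefficient faster than root-$n$, and the other coefficients as precisely as if that coefficient were known. For continuous covariates shared by the three parts, we determine exactly which baselines violate our identification conditions.

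## 1. Introduction

The HIVNET 012 trial compared nevirapine with zidovudine for preventing mother-to-child transmission of HIV. Zheng and Chen (2016) analyzed infant survival in this trial with a model in which viral load rescales time, treatment multiplies the hazard and CD4 count adds to it. The treatment effect was significant under this model, but not under any of the three models with a single type of effect. The flexibility had a cost: the standard error of the viral load coefficient was 1.23, against 0.42 in the accelerated failure time (AFT) fit. This raises the questions of how precisely the coefficients can be estimated and how much must be assumed about the baseline hazard.

Their model is
$$
\lambda(t\mid Z)=\lambda_0\big(te^{\beta_1^TZ_1(t)}\big)e^{\beta_1^TZ_1(t)+\beta_2^TZ_2(t)}+\beta_3^TZ_3(t), \tag{1}
$$
with $Z_1$ constant in time. It combines the additive-multiplicative model of Lin and Ying (1995) with the general hazards model of Chen and Jewell (2001). Their Theorem 1 gives root-$n$ normality of a moment estimator by the local argument of Tsiatis (1990). It requires a second-order expansion of $\lambda_0$ and a bounded censoring density. They leave three problems open: efficiency, a time-varying $Z_1$, and identification when one covariate has several effects, where their equations showed multiple roots.

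Efficient estimators are known for submodels. For the AFT model, see Lai and Ying (1991), Zeng and Lin (2007) and Ding and Nan (2011). For time-scale and multiplicative effects together, the closest results are those of Tong et al. (2013) and Zhao, Wu and Yin (2017). Tang et al. (2020) treat a related class defined by differential equations. These results concern smooth baselines. Ding and Nan, for example, assume a log hazard of Hölder order at least three and a differentiable censoring density. Time-varying covariates are usually introduced through the increasing time scale $\int_0^te^{\beta^TZ(v)}dv$ (Robins and Tsiatis 1992), whereas the time scale in (1) can run backwards. For uncensored location and regression models, adaptation to infinite Fisher information goes back to Stone (1975) and Koul and Susarla (1983); see Compton and Schramm (2026) for recent work.

In this paper, we address all three problems and remove the smoothness assumption. Theorem 1 gives an exact normal limit for a studentized estimator, whether or not the Fisher information is finite. Theorem 2 identifies its precision for smooth and for rough baselines. Theorem 3 settles the identification conditions for continuous covariates. We know of no published counterpart of Theorem 1 or Theorem 2(b), even for the Chen–Jewell submodel.

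Several ingredients are borrowed. Antisymmetric pairwise moments are in the tradition of Gehan (1965) and Honoré and Powell (1994). A growing set of moments was used for efficiency by Chamberlain (1987) and Newey (1988), and an infinite set for global identification by Domínguez and Lobato (2004). We also use Le Cam's discretization (van der Vaart 1998, Section 5.7), with random grids and thresholds as in Impagliazzo et al. (2022). The main new steps are to match subjects at every crossing of their time scales, to differentiate the resulting moments without differentiating $\lambda_0$, and to choose the number of moments from their observed linearity.

Section 2 sets up the model, and Section 3 gives the estimator and the theorems. Section 4 contains two examples, and Section 5 discusses limitations. The conditions and proofs are in Section 6.

## 2. The Shape-Invariant Hazard Regression Model

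We observe independent copies $O_1,\dots,O_n$ of $O$. Each consists of a follow-up time $T^*\le\tau<\infty$, a failure indicator $\Delta$ and the covariate path up to $T^*$. The true parameter is $\beta_0=(\beta_{10},\beta_{20},\beta_{30})\in\mathbb R^p$.

We index processes by log time $s=\log t$. Thus $Y(s)=1\{\log T^*\ge s\}$ and $N(s)=\Delta1\{\log T^*\le s\}$. Let $\dot Z(s)$ be the derivative of $Z_1$ in $s$ between its jumps. The *state* of a subject under $\beta$ is
$$
X_\beta(s)=\big(s,\ Z(s),\ 1+\beta_1^T\dot Z(s)\big).
$$
For a state $x=(s,z,a)$, put
$$
u_\beta(x)=s+\beta_1^Tz_1,\qquad r_\beta(x)=e^{\beta_2^Tz_2},\qquad b_\beta(x)=e^s\beta_3^Tz_3 .
$$
We call $u_\beta$ the *clock* and $a$ its *speed*. The subscript $\beta$ is omitted when $\beta=\beta_0$.

Let $G(u)=\int_0^{e^u}\lambda_0(t)\,dt$. Let $g$ be the derivative of $G$ where it exists, and zero elsewhere, so that $g(u)=e^u\lambda_0(e^u)$ almost everywhere. Model (1) with independent censoring says that
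$$
dM(s)=dN(s)-Y(s)f(X(s))\,ds,\qquad f=g(u)\,r+b,
$$
defines a martingale with respect to the subject's observed history.

On $\mathcal X=(-\infty,\log\tau)\times\mathbb R^p\times(\mathbb R\setminus\{0\})$, define the measures
$$
\mu_\beta(\mathcal C)=E\int Y(s)1\{X_\beta(s)\in\mathcal C\}\,ds,\qquad
\pi_\beta(u,\mathcal C)=E\sum_{s:\,u_\beta(X_\beta(s))=u}\frac{Y(s)1\{X_\beta(s)\in\mathcal C\}}{|1+\beta_1^T\dot Z(s)|}.
$$
The area formula gives $\mu_\beta=\int\pi_\beta(u,\cdot)\,du$. Thus $\pi_\beta(u,\cdot)$ describes the risk set at clock reading $u$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(f\,d\mu)$.

## 3. Inference

### 3.1 Estimation of Survival Parameters

Let $\mathcal A$ consist of the compactly supported $C^1$ functions on $\mathcal X^2$ with $A(x,x')=-A(x',x)$, extended by zero. For $A\in\mathcal A$, define
$$
h_A(O_i,O_j;\beta)=\int\sum_{x'}A(x,x')\frac{r_\beta(x')}{|a'|}\,\{dN_i(s)-Y_i(s)b_\beta(x)\,ds\}. \tag{2}
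$$
Here $x$ is the state of subject $i$ at time $s$. The sum is over the at-risk states $x'=(s',z',a')$ of subject $j$ with $u_\beta(x')=u_\beta(x)$. Let $m_A(\beta)=Eh_A(O_1,O_2;\beta)$. At $\beta_0$, matched states share the same value of the baseline, and antisymmetry gives $m_A(\beta_0)=0$. No martingale in the rescaled time is needed.

Let $\mathcal X_L=\{x\in\mathcal X:s\ge\log\tau-L,\ |a|\ge1/L\}$, and let $L(A)$ be the least integer $L\ge1$ such that $A$ is supported in $\mathcal X_L^2$. Fix $A_1,A_2,\ldots\in\mathcal A$ with $\|A_k\|_{C^1}\le e^{-L(A_k)}$. We require every $A\in\mathcal A$ to be a $C^1$ limit of linear combinations of the $A_k$ supported in a common compact subset of $\mathcal X^2$. Suitable multiples of antisymmetrized tensor-product quadratic B-splines with dyadic knots have these properties. A subscript $k$ will stand for $A_k$. Put
$$
S_k(\beta)=\frac1{n(n-1)}\sum_{i\ne j}h_k(O_i,O_j;\beta),\qquad
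\hat\Omega_{kl}(\beta)=\frac1n\sum_i\hat\psi_{ik}(\beta)\hat\psi_{il}(\beta),
$$
where $\hat\psi_{ik}(\beta)=(n-1)^{-1}\sum_{j\ne i}\{h_k(O_i,O_j;\beta)+h_k(O_j,O_i;\beta)\}$.

Choose integers $K_n\to\infty$ with $K_n=o(\log n)$. Draw $U$ uniformly from $[0,1]^p$ and $\omega$ uniformly from $[1,2]$, independently of each other and of the data. The estimator has four steps.

1. Let $\tilde\beta$ minimize $\sum_{k\le K_n}2^{-k}|S_k(\beta)|$ over a finite $1/n$-net of the compact parameter set $\mathcal B$. Put $\hat\Omega=\hat\Omega(\tilde\beta)$.

2. For $K\le K_n$, let $d_K=K^2n^{-1/2}$. Let $Q_K$ be the closed cube of the grid $d_K(U+\mathbb Z^p)$ that contains $\tilde\beta$, and let $c_K$ be its lower corner. With $S=(S_1,\dots,S_K)^T$, let $\hat D_K$ have columns $\{S(c_K+d_Ke_j)-S(c_K)\}/d_K$, $j=1,\dots,p$. Put
$$
R_K=\sqrt n\sup_{\beta\in Q_K}|S(\beta)-S(c_K)-\hat D_K(\beta-c_K)|.
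$$
Let $\hat K$ be the largest $K\le K_n$ with $R_K\le\omega/K$.

3. Start with $\hat{\mathcal K}$ empty. For $k=1,\dots,\hat K$ in turn, add $k$ if the submatrix of $\hat\Omega$ indexed by $\hat{\mathcal K}\cup\{k\}$ has smallest eigenvalue greater than $\omega/\hat K$.

4. Restrict $S$, $\hat\Omega$ and $\hat D=\hat D_{\hat K}$ to the indices in $\hat{\mathcal K}$, and set
$$
\hat\Sigma=(\hat D^T\hat\Omega^{-1}\hat D)^{-1},\qquad
\hat\beta=\tilde\beta-\hat\Sigma\hat D^T\hat\Omega^{-1}S(\tilde\beta).
$$

If a step is undefined, set $\hat\beta=\tilde\beta$ and $\hat\Sigma=I_p$. Neither $\lambda_0$ nor its derivative is estimated.

**Theorem 1.** *Under conditions (A)–(E) of Section 6, $\hat\Sigma=O_p(1)$ and*
$$
\sqrt n\,\hat\Sigma^{-1/2}(\hat\beta-\beta_0)\xrightarrow{\mathcal D}N(0,I_p).
$$
*Moreover, $\sqrt n\,c^T(\hat\beta-\beta_0)/(c^T\hat\Sigma c)^{1/2}\xrightarrow{\mathcal D}N(0,1)$ for every fixed $c\neq0$.*

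Condition (A) asks that the hazard be positive and that $t\lambda_0(t)$ be locally bounded. Condition (B) concerns the covariate paths, and admits step functions and splines. Conditions (D) and (E) are global and first-order identifiability.

Condition (C) prevents singularities of the follow-up from falling exactly on those of the baseline. It holds for *every censoring law* if $\lambda_0$ is continuous. It holds for *every baseline* if the covariates are time-independent and censoring has a conditional density before $\tau$.

### 3.2 Efficiency

The scores for the three blocks, when they exist, are $\int\ell_j(X)\,dM$, where
$$
\ell_1=z_1\dot g(u)r/f,\qquad \ell_2=z_2g(u)r/f,\qquad \ell_3=z_3e^s/f .
$$
The scores for the baseline correspond to the space $\mathcal N$ of functions in $L^2(f\,d\mu)$ of the form $\gamma(u)r/f$.

Write $g\in H^1(\mathcal J)$ if $g$ agrees almost everywhere on $\mathcal J$ with a locally absolutely continuous function whose derivative is in $L^2(\mathcal J)$. Call a bounded open interval $\mathcal J$ *informative* if there are a compact $\mathcal C\subset\mathcal X$ and $c>0$ such that
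$$
\int_{\mathcal C}\int_{\mathcal C}(z_1-z_1')^{\otimes2}\,\pi(u,dx)\pi(u,dx')\ge cI\qquad\text{for almost every }u\in\mathcal J.
$$
This says that $Z_1$ is nondegenerate in the risk sets over $\mathcal J$. We distinguish two cases.

- **(a) Smooth baseline:** $g\in H^1(-\infty,c)$ for every $c$. Put $\theta=\beta$ and $\ell=(\ell_1,\ell_2,\ell_3)$.
- **(b) Rough baseline:** $g\notin H^1(\mathcal J)$ for some informative $\mathcal J$. Put $\theta=(\beta_2,\beta_3)$ and $\ell=(\ell_2,\ell_3)$.

**Theorem 2.** *Assume (A)–(E) and either case, with $\ell$ square integrable. Let $\ell^*$ be the projection of $\ell$ on $\mathcal N^\perp$. Then $\mathcal I=\langle\ell^*,\ell^{*T}\rangle$ is nonsingular, and*
$$
\sqrt n(\hat\theta-\theta_0)=\mathcal I^{-1}n^{-1/2}\sum_i\int\ell^*(X_i)\,dM_i+o_p(1)\xrightarrow{\mathcal D}N(0,\mathcal I^{-1}). \tag{3}
$$
*In case (b), in addition, $\sqrt n(\hat\beta_1-\beta_{10})\to_p0$.*

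In case (a), $\mathcal I$ is the efficient information of the full model. In case (b), it is the efficient information of the model in which $\beta_1$ is known. The estimator does not need to know which case holds.

For comparison, take case (a) with time-independent covariates. For a weight $W$, the estimating function of Zheng and Chen is asymptotically a sum of terms $\int w\,dM$. Here $w$ is $W$ minus its limiting risk-set average, so $w\in\mathcal N^\perp$, and the slope is $-\langle w,\ell^{*T}\rangle$. By the Cauchy–Schwarz inequality, their sandwich variance is at least $\mathcal I^{-1}$. Equality requires $w$ to be a nonsingular linear transform of $\ell^*$.

### 3.3 Same Covariate for Different Effects

Let $Z_1,Z_2,Z_3$ be possibly overlapping subvectors of a time-independent $Z\in\mathbb R^d$. Suppose that the law of $Z$ is equivalent to Lebesgue measure on a bounded open convex set $\mathcal O$, and that $\Pr(T^*\ge t\mid Z)>0$ almost surely for each $t<\tau$. Regard each block of a parameter as a vector in $\mathbb R^d$ by inserting zeros. Put $\sigma=\beta_{10}+\beta_{20}$ and $t^*=\tau\sup_{z\in\mathcal O}e^{\beta_{10}^Tz}$.

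**Theorem 3.** *In this setting, under (A) and (C), conditions (D) and (E) both hold if and only if $v=0$ is the only parameter vector satisfying*
$$
v_1\dot g+v_2g+v_3e^u=0\ \text{ as distributions on }(-\infty,\log t^*),\qquad v_3=0\ \text{ if }\sigma\ne0. \tag{4}
$$
*For disjoint subvectors, they hold whenever $\lambda_0$ is not almost everywhere zero on $(0,t^*)$. For $Z_1=Z_2=Z_3=Z$, they hold unless one of the following is true almost everywhere on $(0,t^*)$, in which case (E) fails:*

1. *$\lambda_0(t)=ct^\rho$;*
2. *$\sigma=0$, and $\lambda_0(t)=ct^\rho+c'$ or $\lambda_0(t)=c\log t+c'$.*

The Weibull exception is known from Chen and Jewell (2001). The second exception comes from the additive term. Zheng and Chen (2016, Section 6.1) also list $\beta_{10}=0$ as a nonidentifiable case. For a continuous covariate, Theorem 3 shows that this alone does not prevent identification.

## 4. Examples

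### 4.1 Example 1: A Discontinuous Baseline

Take covariates as in Section 3.3, with any overlap, and let censoring have a conditional density before $\tau$. Suppose that $\lambda_0$ and $\lambda(t\mid Z)$ are bounded away from zero and infinity. Suppose also that $\lambda_0$ has no continuous version on $(0,t^*)$. It may have a single jump, or be discontinuous everywhere.

Conditions (A)–(E) hold. The proof of Theorem 3 shows that every bounded open interval with closure in $(-\infty,\log t^*)$ is informative, so case (b) applies. All Wald intervals have asymptotically exact coverage, and those for $\beta_1$ have length $o_p(n^{-1/2})$. A multiplicative treatment effect is estimated with no first-order loss from adjusting for $Z_1$ on the time scale.

### 4.2 Example 2: A Time Scale That Turns Back

Let $Z$ be uniform on $(0,1)$, with $Z_1(t)=Z\max(1,t)$ and $Z_2=Z_3=Z$. Take $\lambda_0(t)=1/(1+t)$, $-1<\beta_{10}<0$ and $\beta_{30}\ge0$, and suppose that $\Pr(T^*\ge1\mid Z)>0$. The rescaled time increases until $t=1/(|\beta_{10}|Z)$ and decreases afterwards.

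Conditions (A)–(C) are immediate. Theorem 3 gives (D) and (E) for the follow-up on $(0,1)$, and further follow-up preserves both. Hence Theorem 1 and case (a) of Theorem 2 apply.

## 5. Discussion

Our results concern a new estimator, and not the root of the original estimating equation. We make three assumptions that Zheng and Chen do not list. The covariate paths have bounded variation, the hazard is positive, and the parameter is identifiable over all of $\mathcal B$. The last assumption is what permits a global conclusion.

There are also limitations. The limits are pointwise in the underlying law, so they give no uniform guarantee near the exceptional baselines of Theorem 3. In case (b), we give no rate beyond $o_p(n^{-1/2})$. If the baseline is rough only outside the informative intervals, Theorem 1 still holds, but we make no optimality claim. Finally, the procedure uses external randomization, and its tuning constants were chosen for the proofs. We have not studied its finite-sample performance.

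## 6. Technical Details

The conditions are as follows.

- **(A)** The parameter $\beta_0$ lies in a known compact set $\mathcal B$. On every bounded interval $(0,t_1)$, $\lambda_0$ is nonnegative and integrable, and $t\lambda_0(t)$ is bounded. Also, $f>0$ $\mu$-almost everywhere.
- **(B)** During follow-up, $Z_1$ has at most a fixed number of jumps and is absolutely continuous between them. The process $(Z,\dot Z)$ is adapted and left-continuous, with supremum norm and total variation bounded by a constant. For each $\beta\in\mathcal B$, with probability one, the speed is nonzero at almost every at-risk time.
- **(C)** Freeze the covariates at $T^*$. Let $V$ be the variation measure of $(Z,\dot Z)$ before $\log T^*$, plus a unit mass at $\log T^*$ if $T^*<\tau$. With probability one, $G$ is differentiable at $u(X(s))$ and $u(X(s+))$ for $V$-almost every $s$.
- **(D)** If $\beta\in\mathcal B$ and $f=\gamma(u_\beta)r_\beta+b_\beta$ $\mu$-almost everywhere for a measurable real function $\gamma$, then $\beta=\beta_0$.
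- **(E)** If $D(A)v=0$ for all $A\in\mathcal A$, then $v=0$. Here the row vector $D(A)$ is the derivative of $m_A$ at $\beta_0$, which exists by Lemma 3.

The sufficient conditions for (C) in Section 3.1 follow because $G$ is differentiable almost everywhere, and everywhere if $\lambda_0$ is continuous.

Throughout, $\beta$ stays in a fixed bounded neighborhood of $\mathcal B$, and $c,C,C'$ denote positive constants. With $L=L(A)$, we write $C_A$ for a bound of the form $CL^C\|A\|_{C^1}$. Any such bound is uniform over the $A_k$. Define
$$
w_A(x)=\int A(x,x')r(x')\,\pi(u(x),dx'),\qquad \psi_A(O)=\int w_A(X)\,dM,
$$
and $\Omega_{kl}=E\psi_k\psi_l=\langle w_k,w_l\rangle$.

The proofs rest on four lemmas, all under (A)–(C). The first two describe the moments and their sampling error. The third differentiates them. The fourth shows that bounded information about $\beta_1$ forces a smooth baseline.

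**Lemma 1.** *The mean $m_A(\beta)$ is the value at $F=f-b_\beta$ of*
$$
\iiint A(x,x')F(x)r_\beta(x')\,\pi_\beta(u,dx)\pi_\beta(u,dx')\,du. \tag{5}
$$
*For $F$ locally $\mu_\beta$-integrable, (5) vanishes for all the $A_k$, or equivalently on $\mathcal A$, if and only if $F=\gamma(u_\beta)r_\beta$ almost everywhere for some $\gamma$. The closed span of the $w_k$ is $\mathcal N^\perp$. Finally,*
$$
E\{h_A(O_1,O_2;\beta_0)+h_A(O_2,O_1;\beta_0)\mid O_1\}=\psi_A(O_1).
$$

**Lemma 2.** *We have $|h_A|\le C_A$, and $m_A$ is $C_A$-Lipschitz. With $\epsilon_n=n^{-2/5}$, uniformly in $k$ and $l$,*
$$
E\sup_{\beta\in\mathcal B}|S_k(\beta)-m_k(\beta)|\le Cn^{-1/2}, \tag{6}
$$
$$
E\sup_{|\beta-\beta_0|\le\epsilon_n}|S_k(\beta)-S_k(\beta_0)-m_k(\beta)|\le Cn^{-7/10}\log n, \tag{7}
$$
$$
E\sup_{|\beta-\beta_0|\le\epsilon_n}|\hat\Omega_{kl}(\beta)-\Omega_{kl}|\le C\epsilon_n. \tag{8}
$$

**Lemma 3.** *Each $m_A$ is differentiable at $\beta_0$, with*
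$$
D(A)v=\int g\,dB-\int w_A\{v_2^Tz_2\,g(u)r+v_3^Tz_3e^s\}\,d\mu,\qquad
B(u)=\int v_1^Tz_1\,w_A\,r\,\pi(u,dx). \tag{9}
$$
*The function $B$ has compact support, its distributional derivative $dB$ is a finite measure, and $G$ is differentiable $|dB|$-almost everywhere. If $\beta$ and $\beta^\circ$ are within $\epsilon\le1$ of $\beta_0$, and either $\beta_1=\beta_1^\circ$ or case (a) holds, then*
$$
|m_A(\beta)-m_A(\beta^\circ)-D(A)(\beta-\beta^\circ)|\le C_A\epsilon^{3/2}. \tag{10}
$$

**Lemma 4.** *If $v_1\ne0$ and $|D(A)v|\le C\|w_A\|$ for all $A\in\mathcal A$, then $g\in H^1(\mathcal J)$ for every informative $\mathcal J$.*

**Monotone pieces.** The following construction is used in the first three proofs. Fix $A$ and $\beta^\circ$. The kernel vanishes unless both times lie in $[\log\tau-L,\log\tau']$, for some $\tau'<\tau$. Take a subject's at-risk part of a slightly larger interval that ends before $\log\tau$.

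By (B), this can be cut into at most $CL$ intervals on each of which $Z_1$ is absolutely continuous and the $\beta^\circ$-speed oscillates by at most $1/(4L)$. Endpoints that are not atoms of $V$ can be taken from any prescribed dense set. Keep the intervals on which the absolute speed is somewhere at least $3/(4L)$, and call them *pieces*.

For $|\beta-\beta^\circ|\le c/L$, only the pieces contribute to (2). On each piece the $\beta$-speed has constant sign and absolute value in $[1/(4L),C]$. Thus the sum in (2) has at most $CL$ nonzero terms. Since $\tau'$ can be arbitrarily close to $\tau$, the same construction gives
$$
\pi_\beta(u,\mathcal X_L)\le CL^2. \tag{11}
$$

For a piece $I$, let $x_{I,\beta}(u)$ be the state at which its $\beta$-clock reads $u$. A function of this state is taken to be zero if the state does not exist. Let $V_I$ be $V$ on the interior of $I$, plus unit masses at the endpoints. Let $W_{I,\beta}$ be the image of $V_I$ under the $\beta$-clock, using limits from within $I$ at the endpoints. Its mass is at most $C$.

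Suppose that $\Phi$ is bounded by one and is 1-Lipschitz, that $|\beta-\beta^\circ|\le\epsilon\le c/L$, and that $|u-u^\circ|\le C\epsilon$. Then
$$
|\Phi(x_{I,\beta}(u))-\Phi(x_{I,\beta^\circ}(u^\circ))|\le C'L\epsilon+C'W_{I,\beta^\circ}([u^\circ-C'\epsilon,u^\circ+C'\epsilon]). \tag{12}
$$
Indeed, if both states exist, their $\beta^\circ$-clock readings lie in the displayed interval. If only one exists, the reading at an endpoint of $I$ lies in that interval.

**Proof of Lemma 1.** Given $O_2$, the integrand of $h_A(O_1,O_2;\beta)$ is a bounded function of the current state of subject 1, so it is predictable. Replacing $dN_1$ by its compensator and using $\mu_\beta=\int\pi_\beta\,du$ gives (5).

Let $\nu=\int\pi_\beta(u,\cdot)\otimes\pi_\beta(u,\cdot)\,du$, a symmetric measure. By (11), the signed measure $F(x)r_\beta(x')\,d\nu$ is locally finite on $\mathcal X^2$. It annihilates all the $A_k$ exactly when it annihilates $\mathcal A$, that is, when it is symmetric. This means that $(F/r_\beta)(x)=(F/r_\beta)(x')$ $\nu$-almost everywhere. Equivalently, $F/r_\beta$ is $\pi_\beta(u,\cdot)$-almost everywhere constant for almost every $u$.

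Taking $\beta=\beta_0$ and $F=\varphi f$ shows that $\varphi\in L^2(f\,d\mu)$ is orthogonal to all the $w_k$ exactly when $\varphi\in\mathcal N$.

For the last assertion, the first conditional expectation is $\int w_A(X_1)\{dN_1-Y_1b\,ds\}$. By antisymmetry and the area formula, the second is $-\int w_A(X_1)Y_1g(u)r\,ds$. Their sum is $\psi_A(O_1)$. ∎

**Proof of Lemma 2.** The bound on $h_A$ follows from the construction of the pieces. We claim that
$$
E\sup_{|\beta-\beta^\circ|\le\epsilon}|h_A(O_1,O_2;\beta)-h_A(O_1,O_2;\beta^\circ)|\le C_A\epsilon. \tag{13}
$$
For $\epsilon>c/L$, this follows from boundedness. Otherwise, condition on $O_2$ and write $u^\circ$ for the $\beta^\circ$-clock of subject 1. By (12), the integrand in (2) changes by at most
$$
C_A1\{X_{1,\beta^\circ}(s)\in\mathcal X_{2L}\}\Big\{\epsilon+\sum_{I'}W_{I',\beta^\circ}([u^\circ-C\epsilon,u^\circ+C\epsilon])\Big\},
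$$
where $I'$ runs over the pieces of subject 2. The change in $b_\beta$ contributes at most $C_A\epsilon$. Now replace $dN_1$ by its compensator. Since $f$ and $b_\beta$ are bounded, (11) and Fubini's theorem in $u^\circ$ give (13). In particular, $m_A$ is $C_A$-Lipschitz.

By (13) and boundedness, the class $\{h_k(\cdot;\beta)\}$ has $L^2$ bracketing numbers $N_{[\,]}(t)\le Ct^{-2p}$ for $t\le1$, uniformly in $k$. We use Lemma 19.36 of van der Vaart (1998). For a uniformly bounded class with $L^2$ norms below $\rho$, it bounds the expected supremum of the normalized empirical process by
$$
C\,\mathcal E(\rho)\Big\{1+\frac{\mathcal E(\rho)}{\rho^2\sqrt n}\Big\},\qquad \mathcal E(\rho)=\int_0^\rho\{1+\log N_{[\,]}(t)\}^{1/2}dt .
$$
A U-statistic is an average, over permutations, of means of $\lfloor n/2\rfloor$ independent pairs. By Jensen's inequality, the same bound therefore applies to it. A constant $\rho$ gives (6). For the differences $h_k(\cdot;\beta)-h_k(\cdot;\beta_0)$, (13) allows $\rho=C\epsilon_n^{1/2}$, which gives (7).

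Finally, Lemma 1 gives $E|\hat\psi_{ik}(\beta_0)-\psi_k(O_i)|^2\le C/n$. Combining this with (13), boundedness and the variance bound for the sample mean of $\psi_k\psi_l$ gives (8). ∎

**Proof of Lemma 3.** It suffices to work within distance $c/L$ of $\beta_0$. For larger $\epsilon$, (10) follows from the Lipschitz bound.

Construct the pieces at $\beta_0$. By (B) and the area formula, $G$ is differentiable at the clock reading of almost every at-risk time. Choose the free endpoints among these times. By (C), with probability one, $G$ is then differentiable $W_{I,\beta_0}$-almost everywhere for every piece $I$.

Put $\delta=\beta_1-\beta_{10}$. By Lemma 1, we may subtract $g(u_\beta)r_\beta$ from $F$ in (5). At a state with $u_\beta(x)=u$,
$$
f-b_\beta-g(u)r_\beta=\{g(u-\delta^Tz_1)-g(u)\}r-\{g(u)(r_\beta-r)+b_\beta-b\}. \tag{14}
$$
For pieces $I,I'$ of two independent subjects, write $x=x_{I,\beta}(u)$ and $x'=x_{I',\beta}(u)$, and set
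$$
H_\beta(u)=\frac{A(x,x')r(x)r_\beta(x')}{|a||a'|},\qquad \zeta_\beta(u)=z_1 .
$$
By (12), $H_\beta$ and its product with any fixed smooth function of $x$ differ from their values at $\beta_0$ by at most $C_A|\beta-\beta_0|$ in $L^1(du)$. Expand $r_\beta$ and $b_\beta$ about $\beta_0$. The second term of (14) then contributes the second term of (9), with $v=\beta-\beta_0$, up to an error $C_A|\beta-\beta_0|^2$.

The first term of (14) contributes $E\sum_{I,I'}\mathcal T(\beta;g)$, where
$$
\mathcal T(\beta;g)=\int H_\beta(u)\{g(y(u))-g(u)\}\,du,\qquad y(u)=u-\delta^T\zeta_\beta(u).
$$
The sum does not depend on the choice of pieces. The derivative $\dot y$ is the ratio of the true speed to the $\beta$-speed, so it lies in $[1/(CL),CL]$. With $\tilde H_\beta=H_\beta/\dot y$, integration by parts gives
$$
\mathcal T(\beta;g)=-\int\{G(y(u))-G(u)\}\,d\tilde H_\beta(u)+\delta^T\int\tilde H_\beta\,\dot\zeta_\beta\,g\,du. \tag{15}
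$$
Let $W_\beta$ be the sum of $W_{I,\beta}$, $W_{I',\beta}$ and Lebesgue measure on a fixed interval of length $CL$ containing all relevant clock readings. The function $\tilde H_\beta$ is a Lipschitz function of $(s,Z,\dot Z)$ for the two subjects, restricted to the overlap of their clock ranges. Hence $|d\tilde H_\beta|\le C_AW_\beta$, and (15) gives $|\mathcal T(\beta;g)|\le C_A|\delta|$.

We next show that, as $\beta\to\beta_0$ with $\delta\ne0$,
$$
\limsup\frac{|\mathcal T(\beta;g)|}{|\delta|}\le C_A\int|g|\,dW_{\beta_0}. \tag{16}
$$
Write the integrals against $W_{I,\beta}$ and $W_{I',\beta}$ as integrals against the fixed measures $V_I$ and $V_{I'}$. Consider a time on either piece with true clock reading $u_0$, and with $\beta$-clock reading $u$ in the closure of the overlap. Both $u$ and $y(u)$ are within $C|\delta|$ of $u_0$. If $G$ is differentiable at $u_0$, then
$$
|G(y(u))-G(u)|\le C|\delta||g(u_0)|+o(|\delta|).
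$$
This holds for almost every time under $V_I$ and $V_{I'}$. It also holds with $u_0=u$ for Lebesgue-almost every $u$. The quotients by $|\delta|$ are bounded, so the reverse Fatou lemma proves (16).

For a smooth function $\gamma$, the $L^1$ continuity noted above gives
$$
\mathcal T(\beta;\gamma)=-\delta^T\int\zeta H\dot\gamma\,du+o(|\delta|)=\delta^T\int\gamma\,d(\zeta H)+o(|\delta|).
$$
The proof of (16) applies equally to $g-\gamma$. Smooth functions are dense in $L^1(W_{\beta_0})$, and $|d(\zeta H)|\le C_AW_{\beta_0}$. Therefore
$$
\mathcal T(\beta;g)=\delta^T\int g\,d(\zeta H)+o(|\delta|).
$$
Sum over the pieces and take expectations by dominated convergence. Since $B=E\sum_{I,I'}v_1^T\zeta H$, this proves (9) and the assertions about $B$.

It remains to prove (10). If $\beta_1=\beta_1^\circ$, then $\tilde H_\beta$ and $\tilde H_{\beta^\circ}$ differ only through $r_\beta(x')$. Their difference has supremum norm and variation at most $C_A\epsilon$. By (15), $\mathcal T$ changes by at most $C_A\epsilon^2$, as required.

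In case (a), $g$ is Hölder of order $1/2$ on the relevant half-line. Thus $G(y)-G(u)=-\delta^T\zeta_\beta g(u)+O(|\delta|^{3/2})$, and (15) becomes
$$
\mathcal T(\beta;g)=-\delta^T\int\zeta_\beta\tilde H_\beta\,\dot g\,du+O(C_A|\delta|^{3/2}).
$$
The function $\zeta_\beta\tilde H_\beta-\zeta H$ is bounded by $C_A$ and has $L^1$ norm at most $C_A\epsilon$. Its $L^2$ norm is therefore at most $C_A\epsilon^{1/2}$. The Cauchy–Schwarz inequality gives (10). ∎

**Proof of Lemma 4.** Take a nonnegative $\chi\in C_c^1(\mathcal X)$ that equals one on the compact set in the definition of $\mathcal J$. For $\varphi\in C_c^1(\mathcal J)$, use the kernel
$$
A(x,x')=\chi(x)\chi(x')\,\varphi\Big(\frac{u(x)+u(x')}2\Big)\,v_1^T(z_1-z_1').
$$
Symmetrizing in $x$ and $x'$ shows that $B=\varphi q$, where
$$
q(u)=\frac12\iint\chi(x)\chi(x')\{v_1^T(z_1-z_1')\}^2r(x)r(x')\,\pi(u,dx)\pi(u,dx').
$$
We have $q\ge c$ almost everywhere on $\mathcal J$. Apply Lemma 3 to the same kernel with $\varphi\equiv1$. It shows that $q$ has a version of bounded variation, and that $G$ is differentiable $|dq|$-almost everywhere.

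By (11), both $\|w_A\|$ and the second term of (9) are bounded by $C\|\varphi\|_{L^2}$. The hypothesis thus gives $|\int g\,d(\varphi q)|\le C\|\varphi\|_{L^2}$. By the Riesz representation theorem, there is $\xi\in L^2(\mathcal J)$ such that
$$
d(gq)=g\,dq+\xi\,du
$$
as distributions on $\mathcal J$. Hence $gq$, and therefore $g$, has a version of bounded variation. Call the latter $\tilde g$.

The one-sided derivatives of $G$ are $\tilde g(u-)$ and $\tilde g(u+)$, so $g(u)=\tilde g(u-)$ for $|dq|$-almost every $u$. Comparison with the product rule $d(\tilde gq)=\tilde g(u-)\,dq+q(u+)\,d\tilde g$ gives $d\tilde g=\{\xi(u)/q(u+)\}\,du$. This density is square integrable. ∎

**Proof of Theorem 1.** We compare the procedure with a population version whose choices do not depend on the data.

*Step 1: the initial estimator.* By (E), finitely many of the $D(A_k)$ span $\mathbb R^p$. By Lemma 1 and (D), $\beta_0$ is the only common zero of the $m_k$ in $\mathcal B$. Differentiability at $\beta_0$, continuity and compactness give $K_0$ and $c>0$ with
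$$
\sum_{k\le K_0}2^{-k}|m_k(\beta)|\ge c|\beta-\beta_0|,\qquad\beta\in\mathcal B .
$$
Compare $\tilde\beta$ with the net point nearest to $\beta_0$ and use (6). This gives $\tilde\beta-\beta_0=O_p(n^{-1/2})$.

*Step 2: the population procedure.* Let $\mathcal K_K$ consist of those $k\le K$ for which $w_k$ is not in the span of its predecessors. Let $J_K=D^T\Omega^{-1}D$, where $D$ has rows $D(A_k)$ and all indices are restricted to $\mathcal K_K$. Since $f>0$, (9) shows that $\|w_A\|=0$ implies $D(A)=0$. Hence
$$
v^TJ_Kv=\sup\big[\{D(A)v\}^2:\ A\in\operatorname{span}(A_1,\dots,A_K),\ \|w_A\|\le1\big]. \tag{17}
$$
So $J_K$ increases with $K$, and it is positive definite for large $K$.

Run steps 2–4 of the estimator with $m$, $\Omega$ and $\beta_0$ in place of $S$, $\hat\Omega$ and $\tilde\beta$. Mark the resulting objects with bars. They depend only on $n$, $U$ and $\omega$, and the following limits are uniform in $(U,\omega)$.

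For fixed $K$, differentiability gives $\bar R_K\to0$. Thus $\bar K\to\infty$. The threshold $\omega/\bar K$ then tends to zero, and induction on the index shows that $\bar{\mathcal K}\cap\{1,\dots,K\}=\mathcal K_K$ for large $n$.

For fixed $k$, the $k$th row of $\bar D_{\bar K}$ consists of difference quotients along the edges of a shrinking cube containing $\beta_0$. It therefore tends to $D(A_k)$. Deleting indices cannot increase $\bar D^T\Omega^{-1}\bar D$, so
$$
\bar\Sigma^{-1}\ge J_K-o(1)I_p\qquad\text{for every fixed }K. \tag{18}
$$
In particular, $\bar\Sigma$ exists and is bounded for large $n$.

*Step 3: the two procedures make the same choices.* The position of $\beta_0$ within $\bar Q_K$ is uniform. Hence, for any $t>0$ and $K_1$,
$$
\Pr(Q_K\ne\bar Q_K\text{ for some }K_1\le K\le K_n)\le\Pr(\sqrt n|\tilde\beta-\beta_0|>t)+\sum_{K\ge K_1}\frac{2pt}{K^2}. \tag{19}
$$
The limit superior of the right side can be made arbitrarily small by choosing first $t$ and then $K_1$.

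For large $n$, all the cubes $\bar Q_K$ lie within $\epsilon_n$ of $\beta_0$. The maximum over $k\le K_n$ of the supremum in (7) is $o_p(n^{-2/3})$. The constant $S(\beta_0)$ cancels from $\hat D_K$ and $R_K$. Using also (8), we find that, with probability tending to one,
$$
|\hat D_K-\bar D_K|+|R_K-\bar R_K|+|\hat\Omega-\Omega|\le n^{-1/7} \tag{20}
$$
for every $K\le K_n$ with $Q_K=\bar Q_K$. Here matrices carry the operator norm, and the covariance matrices are $K_n\times K_n$.

Under (20), a threshold comparison can differ between the two procedures only if $\omega$ is within $Kn^{-1/7}$ of $K\bar R_K$, or of $K$ times the smallest eigenvalue of a principal submatrix of $\Omega$. These numbers do not depend on $\omega$. The probability of any such coincidence is at most $2K_n^2(1+2^{K_n})n^{-1/7}$, which tends to zero. Since $\bar K\ge K_1$ for large $n$, (19) now gives
$$
\Pr\big(\hat K=\bar K,\ Q_{\hat K}=\bar Q_{\bar K},\ \hat{\mathcal K}=\bar{\mathcal K}\big)\to1 .
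$$

*Step 4: the limit law.* Work on this event and (20), with indices restricted to $\bar{\mathcal K}$. Put $\hat\Gamma=\hat\Sigma^{1/2}\hat D^T\hat\Omega^{-1}$ and $\bar\Gamma=\bar\Sigma^{1/2}\bar D^T\Omega^{-1}$. The entries of $\bar D$ are bounded by Lemma 2. Both inverse covariance matrices have norm at most $\bar K$. Thus (18) and (20) show that $\hat\Sigma$ is well defined and that
$$
|\hat\Gamma-\bar\Gamma|+|\hat\Sigma^{1/2}-\bar\Sigma^{1/2}|\le CK_n^Cn^{-1/7}. \tag{21}
$$
In particular, $\hat\Sigma=O_p(1)$. Since $\hat\Gamma\hat\Omega\hat\Gamma^T=\bar\Gamma\Omega\bar\Gamma^T=I_p$, both $|\hat\Gamma|$ and $|\bar\Gamma|$ are at most $\bar K^{1/2}$.

The points $\tilde\beta$ and $\beta_0$ both lie in the selected cube. The selection rule therefore gives
$$
\sqrt n\,|S(\tilde\beta)-S(\beta_0)-\hat D(\tilde\beta-\beta_0)|\le2R_{\hat K}\le4/\bar K .
$$
Consequently $\sqrt n\,\hat\Sigma^{-1/2}(\hat\beta-\beta_0)$ differs from $-\sqrt n\,\hat\Gamma S(\beta_0)$ by at most $4\bar K^{-1/2}$.

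By Lemma 1 and the Hoeffding decomposition, $\sqrt nS_k(\beta_0)-n^{-1/2}\sum_i\psi_k(O_i)$ has second moment at most $C/n$. Together with (21), this yields
$$
\sqrt n\,\hat\Sigma^{-1/2}(\hat\beta-\beta_0)=-n^{-1/2}\sum_i\bar\Gamma\psi(O_i)+o_p(1), \tag{22}
$$
where $\psi=(\psi_k)_{k\in\bar{\mathcal K}}$. Given $(U,\omega)$, the summands are independent and centered, have covariance $I_p$, and are bounded by $CK_n=o(\sqrt n)$. The Lindeberg theorem proves the first limit.

The eigenvalues of $\bar\Sigma$ are at least $cK_n^{-2}$. By (21), the unit vectors in the directions $\hat\Sigma^{1/2}c$ and $\bar\Sigma^{1/2}c$ differ by $o_p(1)$, for any fixed vector $c\ne0$. The second of these is nonrandom given $(U,\omega)$. Taking its inner product with (22) proves the second limit. ∎

**Proof of Theorem 2.** Let $P$ embed the coordinates of $\theta$ in $\mathbb R^p$. By (9), with an integration by parts in case (a),
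$$
D(A)P=-\langle w_A,\ell^T\rangle=-\langle w_A,\ell^{*T}\rangle. \tag{23}
$$
The maps $A\mapsto D(A)$ and $A\mapsto w_A$ are linear and bounded by $C_A$. So (17) increases to the corresponding supremum over all of $\mathcal A$. By Lemma 1 and (23), this supremum is $t^T\mathcal It$ when $v=Pt$. In particular, $\mathcal I$ is nonsingular. By Lemma 4, the supremum is infinite when $v$ is outside the range of $P$.

For a fixed vector $c$, we have $c^TJ_K^{-1}c=\max_v(2c^Tv-v^TJ_Kv)$. The maximizers $v_K$ and the values $v_K^TJ_Kv_K$ are bounded for large $K$. Let $v$ be a limit point of the $v_K$. By monotonicity, $\sup_Kv^TJ_Kv$ is at most the limit inferior of $v_K^TJ_Kv_K$ along the subsequence. Hence $v=Pt$ for some $t$, and
$$
\lim_Kc^TJ_K^{-1}c\le2c^TPt-t^T\mathcal It\le c^TP\mathcal I^{-1}P^Tc .
$$
With (18), this gives $\limsup\operatorname{tr}\bar\Sigma\le\operatorname{tr}\mathcal I^{-1}$.

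Put $\xi_n=-\bar\Sigma\bar D^T\Omega^{-1}w$, where $w=(w_k)_{k\in\bar{\mathcal K}}$. By (21) and (22),
$$
\sqrt n(\hat\beta-\beta_0)=n^{-1/2}\sum_i\int\xi_n(X_i)\,dM_i+o_p(1),\qquad\langle\xi_n,\xi_n^T\rangle=\bar\Sigma .
$$
In either case, (10) shows that the entries of $(\bar D-D)P$ are $O(K_nn^{-1/4})$. By (23),
$$
\langle\xi_n,\ell^{*T}\rangle=\bar\Sigma\bar D^T\Omega^{-1}DP=P+o(1).
$$
Expanding the square and summing over coordinates, we obtain
$$
\|\xi_n-P\mathcal I^{-1}\ell^*\|^2=\operatorname{tr}\bar\Sigma-\operatorname{tr}\mathcal I^{-1}+o(1).
$$
The left side is nonnegative, so it tends to zero, uniformly in $(U,\omega)$. The martingale isometry now gives (3). In case (b), the rows of $P$ belonging to $\beta_1$ are zero, which proves the last assertion. ∎

**Remark.** The matrix $\mathcal I^{-1}$ is the bound of the convolution theorem under the usual conditions for submodels to exist. Suppose, for instance, that $\lambda_0$ and $\lambda(t\mid Z)$ are bounded away from zero and infinity on bounded intervals. In case (a), suppose also that $\lambda_0$ is Lipschitz on such intervals.

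For $\gamma\in C_c^1(\mathbb R)$, the submodel $(\beta_0+\epsilon Pt,\ g+\epsilon\gamma)$ has intensity $f(1+\epsilon\varphi_\epsilon)$. The $\varphi_\epsilon$ are uniformly bounded and converge almost everywhere to $\varphi=t^T\ell+\gamma(u)r/f$. At $\epsilon=n^{-1/2}$, the log likelihood ratio is
$$
\sum_i\int\{\log(1+\epsilon\varphi_\epsilon)\,dN_i-\epsilon\varphi_\epsilon Y_if\,ds\}=n^{-1/2}\sum_i\int\varphi\,dM_i-\tfrac12\|\varphi\|^2+o_p(1).
$$
These baseline scores are dense in $\mathcal N$. Hence (3) has the efficient influence function, and $\hat\theta$ is regular and efficient, with $\beta_1$ held fixed in case (b).

**Proof of Theorem 3.** The speed is one. In the coordinates $(u,z)$, the measure $\mu$ is equivalent to Lebesgue measure on
$$
\mathcal D=\{(u,z):z\in\mathcal O,\ u<\log\tau+\beta_{10}^Tz\}.
$$
Let $\mathcal J$ be a bounded open interval with closure in $(-\infty,\log t^*)$. Restrict the risk sets to a sufficiently large compact subset of $\mathcal X$. For every $u\in\mathcal J$, the $z$-marginal of $\pi(u,\cdot)$ then dominates that at the right endpoint of $\mathcal J$. The latter is nonzero and absolutely continuous. Thus $\mathcal J$ is informative.

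*Condition (E).* Suppose that $D(A)v=0$ for all $A$. If $v_1\ne0$, Lemma 4 shows that $g$ is locally in $H^1$ on $(-\infty,\log t^*)$, so we may integrate by parts in (9). If $v_1=0$, the term in $\dot g$ below is absent. In both cases, Lemma 1 gives
$$
v_1^Tz\,\dot g(u)+v_2^Tz\,g(u)+v_3^Tz\,e^{u-\sigma^Tz}=\gamma(u)\qquad\text{almost everywhere on }\mathcal D. \tag{24}
$$
The $z$-sections of $\mathcal D$ are open. If $\sigma\ne0$, the function $v_3^Tz\,e^{-\sigma^Tz}$ is affine on an open set only when $v_3=0$. Comparing coefficients of $z$ now gives (4).

Conversely, let $v$ satisfy (4). If $v_1\ne0$, then $g$ is smooth on $(-\infty,\log t^*)$. The left side of (24) vanishes, so $D(A)v=0$ for all $A$. Thus (E) holds exactly when (4) has only the zero solution.

*Condition (D).* Suppose that $f=\gamma(u_\beta)r_\beta+b_\beta$ almost everywhere. With $v=\beta_0-\beta$ and $y=s+\beta_1^Tz$, this reads
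$$
\gamma(y)=g(y+v_1^Tz)e^{v_2^Tz}+v_3^Tz\,e^{y-(\beta_1+\beta_2)^Tz}.
$$
Take the distributional gradient in $z$, multiply by $e^{-v_2^Tz}$, and substitute $u=y+v_1^Tz$. On $\mathcal D$, we obtain
$$
v_1\dot g(u)+v_2g(u)+e^u\kappa(z)=0,\qquad \kappa(z)=e^{-\sigma^Tz}\{v_3-(v_3^Tz)(\beta_1+\beta_2)\}.
$$
The first two terms do not depend on $z$, so $\kappa$ is locally constant. Being analytic, it equals $\kappa(0)=v_3$ on all of $\mathbb R^d$. Then $e^{\sigma^Tz}v_3$ is affine in $z$, which forces $v_3=0$ if $\sigma\ne0$. Hence $v$ satisfies (4). So (D) holds whenever (4) has only the zero solution.

*The two special cases.* For disjoint subvectors, each coordinate of (4) contains just one of the three terms. A nonzero solution requires $g$ to be constant, and integrability at $-\infty$ then gives $g=0$.

For a common covariate, a nonzero solution exists exactly when $g$ solves a nontrivial scalar equation $c_1\dot g+c_2g+c_3e^u=0$, with $c_3=0$ if $\sigma\ne0$. When $c_3=0$, the solutions have the form $ce^{(\rho+1)u}$. Allowing $c_3\ne0$ adds the forms $ce^{(\rho+1)u}+c'e^u$ and $(cu+c')e^u$. Since $\lambda_0(t)=g(\log t)/t$, these are the stated families. ∎
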